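# Sharp Stability Bounds for Kaminsky Type Functional Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mulinacci and Ricci (2025) determined the bivariate survival functions whose residual lifetimes distributions are time dependent distortions of the original one, in a strong and in a weak version. This paper asks how far these characterizations extend to survival functions that satisfy the equations only up to a uniform error $\varepsilon$. In general they do not extend. There are mixtures of two pairs of independent exponential lifetimes for which the error in both equations tends to $0$ while the uniform distance from the exact solutions tends to $1/4$. For the strong equation, $1/4$ is the worst possible limit. Stability is restored when the first failure time has a non-increasing log-concave density. In that class, the largest distance from the survival functions solving the equation has order $\varepsilon$ in the strong case and $\sqrt{\varepsilon\log(1/\varepsilon)}$ in the weak case, with matching upper and lower bounds.

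**Keywords:** Lack-of-memory properties; Functional equations; Stability of characterizations; Residual lifetimes; Aging.

## 1 Introduction

Let $\bar F$ be the joint survival function of two lifetimes $X,Y$, and let
$$\bar F_{s,t}(x,y)=\frac{\bar F(x+s,y+t)}{\bar F(s,t)}$$
be that of the residual lifetimes at ages $s,t$. The strong and weak lack-of-memory properties of Marshall and Olkin (1967) are the identities $\bar F_{s,t}=\bar F$ and $\bar F_{t,t}=\bar F$. Following Kaminsky's (1983) characterization of the Gompertz distribution, Marshall and Olkin (2015) replaced the right-hand sides by time dependent powers of $\bar F$.

Mulinacci and Ricci (2025) allow arbitrary *distortions*, that is, strictly increasing bijections of $[0,1]$. They study the *generalized strong equation*
$$\bar F_{s,t}(x,y)=d_{s,t}\big(\bar F(x,y)\big),\qquad x,y,s,t\ge0,\tag{1}$$
and the *generalized weak equation*
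$$\bar F_{t,t}(x,y)=d_t\big(\bar F(x,y)\big),\qquad x,y,t\ge0.\tag{2}$$
They prove that the solutions are the pseudo lack-of-memory distributions of Ricci (2024). In the strong case these are the distributions studied by Genest and Kolev (2021).

In applications such identities can only hold approximately. One would therefore like to know that an approximate solution is close to an exact one. For the univariate lack-of-memory property this is classical (Azlarov, 1972; Azlarov and Volodin, 1986), and Baxter and Rachev (1991) treat a characterization of the bivariate Marshall-Olkin distribution. Those results concern parametric families. We know of no earlier stability result for (1) or (2), whose solutions depend on arbitrary functions.

In this paper we study the largest possible uniform distance from the exact solutions when the equation holds with uniform error at most $\varepsilon$. Both the approximate and the exact solutions are required to be survival functions. As $\varepsilon\downarrow0$, this distance behaves as follows.

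| Assumption on $\min(X,Y)$ | Strong equation | Weak equation |
|---|---|---|
| none | tends to $1/4$ | is at least $1/4$ |
| non-increasing log-concave density | has exact order $\varepsilon$ | has exact order $\sqrt{\varepsilon\log(1/\varepsilon)}$ |

The main result is the last entry. Its lower bound holds against all solutions of (2), with no restriction on their distortions or their smoothness. In the examples behind the first row, $\min(X,Y)$ has a non-increasing log-convex density, so log-concavity cannot simply be dropped from the second row.

Section 2 fixes the notation. Section 3 proves the first row of the table. Section 4 treats the strong equation under aging and proves the upper bound for the weak one. Section 5 constructs the matching lower bound, and Section 6 lists what remains open.

## 2 Preliminaries and notation

Let $\mathcal F$ be the set of strictly positive joint survival functions of pairs of continuous random variables, each with support $(0,\infty)$. The margins of $\bar F$ are $\bar F_1,\bar F_2$, and $\bar H(t)=\bar F(t,t)$ is the survival function of $\min(X,Y)$. We write $\|\cdot\|$ for the supremum norm and $C$ for absolute constants that may change from line to line.

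The *strong* and *weak defects* of $\bar F\in\mathcal F$ are
$$\varepsilon_S(\bar F)=\sup_{s,t\ge0}\inf_d\|\bar F_{s,t}-d\circ\bar F\|,\qquad \varepsilon_W(\bar F)=\sup_{t\ge0}\inf_d\|\bar F_{t,t}-d\circ\bar F\|,$$
where $d$ ranges over all distortions. They are modelled on the quantity used in Azlarov (1972). Let $\mathcal S\subset\mathcal W\subset\mathcal F$ be the sets of solutions of (1) and (2), and let $\rho_S(\bar F)$, $\rho_W(\bar F)$ be the uniform distances of $\bar F$ from them. Clearly $\varepsilon_W\le\varepsilon_S$ and $\rho_W\le\rho_S$.

Since distortions are increasing, $\varepsilon_S(\bar F)\le\varepsilon$ implies that, for $p,p',v\in[0,\infty)^2$,
$$\bar F(p)\ge\bar F(p')\ \Longrightarrow\ \bar F(p+v)\ge\bar F(p'+v)-2\varepsilon.\tag{3}$$
If only $\varepsilon_W(\bar F)\le\varepsilon$, then (3) holds for $v=(t,t)$.

By Proposition 3.1 in Mulinacci and Ricci (2025), $\mathcal S$ consists of the functions $\bar K(x+ay)$ in $\mathcal F$ with $a>0$ and $\bar K$ a convex survival function. For $\bar G\in\mathcal W$, apply (3) with $\varepsilon=0$. It shows that $\bar K(t)=\bar G(t,t)$ is strictly decreasing, since an interval of constancy would propagate to infinity. It also gives the representation contained in their Proposition 3.2:
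$$\bar G(x,y)=\bar K\big(y+\chi(x-y)\big),\quad x\ge y,\qquad \chi=\bar K^{-1}\circ\bar G_1.\tag{4}$$

We denote by $\mathcal A$ the set of $\bar F\in\mathcal F$ for which $\bar H$ has a non-increasing log-concave density $f$.

**Example 2.1.** The following choices of $\bar H$, from Example 4.1 in Mulinacci and Ricci (2025), have such a density for every $a>0$:

1. $\exp(-\xi(e^{at}-1))$, with $\xi\ge1$;
2. $(\theta e^{at}+1-\theta)^{-1}$, with $1/2\le\theta\le1$;
3. $\log(1+\theta e^{-at})/\log(1+\theta)$, with $\theta>0$;
4. $\frac4\pi\arctan(e^{-at})$.

## 3 Instability of the generalized Kaminsky-type functional equations

For smooth solutions of (2), the order of the two failures is independent of the first failure time (Ricci, 2024, Proposition 4.0.1). In the next example the population splits into two groups, which live on different time scales and fail in opposite orders.

**Proposition 3.1.** *For $n\ge3$ let*
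$$\bar F^{(n)}(x,y)=\tfrac12e^{-n^3x-n^2y}+\tfrac12e^{-x-ny}.$$
*Then $\varepsilon_S(\bar F^{(n)})\le(\log n)/n$ and $\liminf_n\rho_W(\bar F^{(n)})\ge1/4$.*

*Proof.* Call the two exponentials $A$ and $B$, so that $A\le B^n$. Every residual survival function has the form $\pi A+(1-\pi)B$ with $\pi\in(0,1)$. For the distortion $d(z)=(1-\pi)\min(2z,1)+\pi(2z-1)_+$ we have
$$\big|d(\bar F^{(n)})-\pi A-(1-\pi)B\big|=|1-2\pi|\min(A,1-B)\le\min(B^n,1-B)\le\frac{\log n}{n}.$$

Put $a=n^{-8/3}$, $b=n^{-7/3}$ and $c=n^{-1/2}$. At the points $(0,b)$, $(a,a)$, $(c,b)$, $(c,c)$ the values of $\bar F^{(n)}$ tend to $1,\frac12,\frac12,0$. Fix $\eta>0$ and suppose that $\bar G\in\mathcal W$ satisfies $\|\bar G-\bar F^{(n)}\|\le1/4-\eta$. For large $n$,
$$\bar G(0,b)\ge\bar G(a,a),\qquad \bar G(c,b)-\bar G(c,c)\ge\eta.$$
Let $(X,Y)$ have survival function $\bar G$. The second inequality gives $\mathbb P(X\ge Y>b)\ge\eta$. The first one and (3) give
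$$\mathbb P(X>t,\ t<Y\le t+b)=\bar G(t,t)-\bar G(t,t+b)\le\bar G(t,t)-\bar G(t+a,t+a).$$
Integrating over $t\ge0$ yields $b\,\mathbb P(X\ge Y>b)\le a$. This is impossible for large $n$, because $a/b\to0$. $\square$

For the strong equation nothing worse can happen.

**Proposition 3.2.** *Every $\bar F\in\mathcal F$ satisfies $\rho_S(\bar F)\le\frac14+C\sqrt{\varepsilon_S(\bar F)}$.*

*Proof.* Let $\varepsilon_S(\bar F)\le\varepsilon$, with $0<\varepsilon\le1$. Rescaling $Y$, we may assume that the two medians agree, so that $\|\bar F_1-\bar F_2\|\le1/2$.

Given $a>0$, choose $b$ with $\bar F_2(b)=\bar F_1(a)$. By (3), $|\bar F(x,b)-\bar F_1(x+a)|\le2\varepsilon$ for all $x$. The rectangle $(x,x+a]\times(0,b]$ has non-negative mass, hence
$$\bar F_1(x)-2\bar F_1(x+a)+\bar F_1(x+2a)\ge-4\varepsilon.$$
We use a standard argument on approximate convexity (compare Ng and Nikodem, 1993). Let $M$ be the largest excess of $\bar F_1$ over one of its chords. Centre the last inequality at a maximum point, with $a$ its distance from the nearest endpoint. This gives $M\le M/2+2\varepsilon$. Thus the greatest convex minorant $K_1$ of $\bar F_1$ is within $4\varepsilon$ of $\bar F_1$. It is a positive continuous survival function, because it dominates $\bar F_1(a)(1-x/a)_+$ for every $a>0$.

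Define $K_2$ in the same way and let $\bar K=(K_1+K_2)/2$. Then $\bar K(x+y)$ belongs to $\mathcal S$. Fix $s>0$ and an even integer $n\ge2$. By the convexity of $K_i$,
$$\bar F_i(z-s/n)-\bar F_i(z)\le4\varepsilon+2/n,\qquad z\ge s/2.\tag{5}$$

Let $p_j=(x_j,y_j)=(js/n,\,s-js/n)$. Apply (3) to the pair $(s/n,0)$, $(0,s/n)$. The increments $\bar F(p_{j+1})-\bar F(p_j)$ are then either all at least $-2\varepsilon$ or all at most $2\varepsilon$. So each $\bar F(p_j)$ is within $2n\varepsilon$ of the interval $I$ with endpoints $\bar F_1(s),\bar F_2(s)$.

If $p$ lies on the segment from $p_j$ to $p_{j+1}$ and $j<n/2$, then
$$\bar F(x_{j+1},y_j)\le\bar F(p)\le\bar F(x_j,y_{j+1}).$$
By (5), these bounds differ from $\bar F(p_{j+1})$ and $\bar F(p_j)$, respectively, by at most $4\varepsilon+2/n$. The case $j\ge n/2$ is symmetric. Finally, $\bar K(s)$ is within $4\varepsilon$ of the midpoint of $I$. Therefore
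$$|\bar F(x,y)-\bar K(x+y)|\le\tfrac14+8\varepsilon+2n\varepsilon+2/n,$$
and it suffices to take $n$ of order $\varepsilon^{-1/2}$. $\square$

## 4 Aging and stability

Throughout this section $\bar F\in\mathcal A$, and we choose the unit of time so that $f(0)=1$. Let
$$J=f\circ\bar H^{-1},\quad J(0)=0,\qquad D_t(w)=\bar H\big(t+\bar H^{-1}(w)\big).$$
We have $J'(\bar H(s))=-f'(s)/f(s)$, so, as is well known, log-concavity of $f$ means concavity of $J$. Moreover $J$ is non-decreasing and $w\le J(w)\le1$. At corners we use the left derivative of $J$. The maps $D_t$ form the flow of $\dot w=-J(w)$, and
$$D_t'(w)=\frac{J(D_t(w))}{J(w)}=\exp\Big(-\int_0^tJ'(D_y(w))\,dy\Big).\tag{6}$$
Thus $D_t$ is increasing and convex, with Lipschitz constant $f(t)\le1$.

### 4.1 The generalized strong equation

**Proposition 4.1.** *Every $\bar F\in\mathcal A$ satisfies $\rho_S(\bar F)\le92\,\varepsilon_S(\bar F)$.*

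*Proof.* Let $\varepsilon=\varepsilon_S(\bar F)$ and $\phi=\bar H^{-1}\circ\bar F$. Two applications of (3) give
$$\big|\bar F(p+p')-\bar H(\phi(p)+\phi(p'))\big|\le4\varepsilon.\tag{7}$$
Choose $b$ with $\phi(b,0)=1/4$. Put $a_1=1/(4b)$ and $E(x)=\phi(x,0)-a_1x$, so that $E(b)=0$. Since $f\ge\bar H\ge1/2$ on $[0,1/2]$, (7) implies
$$|E(x+x')-E(x)-E(x')|\le8\varepsilon,\qquad x+x'\le b.$$

Let $M=\max_{[0,b]}|E|$ be attained at $x$, and let $z=\min(x,b-x)$. Then $|E(z)|\ge M-8\varepsilon$ and $2|E(z)|\le M+8\varepsilon$, so $M\le24\varepsilon$.

By (7) we also have $|\bar F_1(x+b)-D_{1/4}(\bar F_1(x))|\le4\varepsilon$. Iterating,
$$|\bar F_1(x+nb)-D_{n/4}(\bar F_1(x))|\le4\varepsilon\sum_{k\ge0}f(k/4)\le20\varepsilon.$$
Hence $|\bar F_1(x)-\bar H(a_1x)|\le44\varepsilon$ for all $x$. The same holds for $\bar F_2$ with some $a_2>0$. Since every $D_t$ is $1$-Lipschitz, (7) gives $|\bar F(x,y)-\bar H(a_1x+a_2y)|\le92\varepsilon$. The last function belongs to $\mathcal S$ because $\bar H$ is convex. $\square$

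**Example 4.1.** The linear order is optimal. For $0<\eta\le1$, the Marshall-Olkin survival function $\bar F(x,y)=e^{-x-y-\eta\max(x,y)}$ belongs to $\mathcal A$. The identity distortion shows that $\varepsilon_S(\bar F)\le\eta$. Every $\bar G\in\mathcal S$ satisfies $\bar G(\frac12,\frac12)\le\max(\bar G(1,0),\bar G(0,1))$. Therefore $\rho_S(\bar F)\ge(e^{-\eta/2}-e^{-\eta})/(2e)$, which has order $\eta$.

### 4.2 The generalized weak equation

If $\varepsilon_W(\bar F)\le\varepsilon$, then (3) gives
$$\big|\bar F(x+t,t)-D_t(\bar F_1(x))\big|\le2\varepsilon,\qquad \big|\bar F(t,x+t)-D_t(\bar F_2(x))\big|\le2\varepsilon.\tag{8}$$
So $\bar F$ is within $2\varepsilon$ of a function that solves (2). That function, however, may give negative mass to rectangles. To obtain a survival function we will modify both the margins and the distortions.

The first lemma supplies exact solutions. It is a version, for concave $J$ and piecewise smooth margins, of the criterion in Ricci (2024, Proposition 3.3.1).

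**Lemma 4.1.** *Let $\tilde J\in C^1[0,1]$ be concave and strictly increasing with $\tilde J(0)=0$, and let $\tilde D_t$ be the flow of $\dot w=-\tilde J(w)$. Let $g_1,g_2$ be non-increasing right-continuous step functions on $[0,\infty)$, with finitely many steps and eventually zero, such that*
$$g_i(0)<\tilde J(1),\qquad g_1(0)+g_2(0)\le\tilde J(1).$$
*Let $v_i'=g_i-\tilde J(v_i)$ and $v_i(0)=1$. Then*
$$\bar G(x,y)=\begin{cases}\tilde D_y(v_1(x-y)),&x\ge y,\\ \tilde D_x(v_2(y-x)),&x<y\end{cases}$$
*belongs to $\mathcal W$.*

*Proof.* Initially $v_i'<0$. By uniqueness, $v_i$ cannot reach an equilibrium while $g_i$ is constant, and the jumps of $g_i$ only lower $v_i'$. So $v_i$ is positive and decreases strictly to $0$. The function $\bar G$ is positive and Lipschitz, has margins $v_i$, and vanishes at infinity. It satisfies (2) with $d_t=\tilde D_t/\tilde D_t(1)$.

For $x>y$, the analogue of (6) gives
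$$-\partial_y\bar G(x,y)=g_1(x-y)\,\tilde D_y'\big(v_1(x-y)\big),$$
which is non-increasing in $x$. Thus rectangles below the diagonal have non-negative mass, and by symmetry so do those above it. For fixed $y>0$, the function $x\mapsto-\partial_y\bar G(x,y)$ is therefore non-increasing on each side of $x=y$, outside a finite set. Its left and right limits there are $(\tilde J(1)-g_2(0))\tilde D_y'(1)$ and $g_1(0)\tilde D_y'(1)$. It is thus non-increasing throughout, and all rectangles have non-negative mass. $\square$

The second lemma modifies the distortions. The logarithm enters here.

**Lemma 4.2.** *Let $\delta>0$ be below a suitable absolute constant, and let $\gamma=\delta\log(1/\delta)$. There is a function $\tilde J$ as in Lemma 4.1, with derivative $\mu$, such that:*

1. *$\delta\le\mu(w)\le\min(1/\delta,(1+\delta)/w)$ and $1\le\tilde J(1)\le1+3\gamma$;*
2. *$\|\tilde D_t-D_t\|\le7\gamma$ for all $t\ge0$;*
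3. *if $w\ge2\delta$, $h>0$ and $h\mu(w)\le\delta$, then $z\mapsto D_h(z)-z+h\tilde J(z)$ is non-decreasing on $[w,1]$.*

*Proof.* Obtain $J_0$ from $J$ by replacing it with its chord on $[0,\delta]$. The slope of this chord lies in $[1,1/\delta]$. Let $a(m)\le1/m$ be the length of the interval $\{J_0'>m\}$, and define
$$\mu(w)=\sup\{m\in(0,1/\delta]:\ w\le a(m)+\delta/m\},\qquad\tilde J(w)=\int_0^w\mu(z)\,dz.$$
Since $a(m)+\delta/m$ is strictly decreasing, $\mu$ is continuous and non-increasing. The bounds on $\mu$ follow from its definition. By Fubini's theorem,
$$J_0(w)=\int_0^{1/\delta}\min(w,a(m))\,dm,\qquad\tilde J(w)=\int_0^{1/\delta}\min\big(w,a(m)+\delta/m\big)\,dm.$$
Hence
$$0\le\tilde J-J_0\le\int_0^{1/\delta}\min(1,\delta/m)\,dm\le3\gamma,$$
which completes item 1.

Let $w_0(t)\ge\tilde w(t)$ be the trajectories of $J_0$ and $\tilde J$ from the same point, and let $E=w_0-\tilde w$. Concavity gives
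$$E'\le3\gamma-J_0'(w_0)E,\qquad 1\le J_0(w_0)+J_0'(w_0).$$
So $E'\le3\gamma|w_0'|$ wherever $E>3\gamma$, and $E\le6\gamma$ follows. The flows of $J$ and $J_0$ agree until they enter $[0,\delta]$. This proves item 2.

For item 3, let $z\in[w,1]$ and $0\le y<h$. Then $y\mu(z)<\delta$ and $\mu(z)<1/\delta$. For $m$ slightly larger than $\mu(z)$ we have $y<\delta/m$ and $z>a(m)+\delta/m$, so
$$D_y(z)\ge z-y>a(m).$$
Also $D_y(z)>\delta$: either $a(m)\ge\delta$, or $m\ge1$ and then $y<\delta$. Therefore $J'(D_y(z))=J_0'(D_y(z))\le m$. Letting $m\downarrow\mu(z)$ and using (6), we get $D_h'(z)\ge1-h\mu(z)$. $\square$

**Proposition 4.2.** *If $\bar F\in\mathcal A$ and $\varepsilon_W(\bar F)\le\varepsilon$, with $0<\varepsilon\le1/2$, then*
$$\rho_W(\bar F)\le C\sqrt{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* We may assume that $\varepsilon$ is small. Choose the small number $\delta$ for which $\varepsilon=\delta\gamma$, where $\gamma=\delta\log(1/\delta)$. Then $\gamma\le\sqrt{\varepsilon\log(1/\varepsilon)}$. Take $\tilde J$ and $\mu$ from Lemma 4.2. By (8) and item 2 of that lemma, it suffices to find $g_1,g_2$ as in Lemma 4.1 with $\|v_i-\bar F_i\|\le C\gamma$.

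*Step 1: approximate monotonicity.* Let $u=\bar F_1$; the second margin is treated in the same way. Put
$$\Delta_h(x)=u(x+h)-u(x)+h\tilde J(u(x)).$$
By (8), $\Delta_h(x)$ is within $2\varepsilon$ of
$$\mathbb P(X>x+h,\ Y\le h)+\big[D_h(u(x))-u(x)+h\tilde J(u(x))\big].$$
Item 3 of Lemma 4.2 therefore gives
$$\Delta_h(x)\le\Delta_h(x')+4\varepsilon\qquad\text{if }x'\le x,\quad u(x)\ge2\delta,\quad h\mu(u(x))\le\delta.\tag{9}$$
We will also use the identity
$$\Delta_{nh}(x)=\sum_{i=0}^{n-1}\Delta_h(x+ih)+h\sum_{i=0}^{n-1}\big[\tilde J(u(x))-\tilde J(u(x+ih))\big]\tag{10}$$
and the following consequence of (8):
$$u(x+h)\ge D_h(u(x))-2\varepsilon\ge u(x)-h-2\varepsilon.\tag{11}$$

*Step 2: an adapted grid.* Start from $x_0=0$ and write $u_k=u(x_k)$, $\mu_k=\mu(u_k)$. While $u_k\ge2\delta$, let $h_k$ be the largest integer power of $2$ satisfying
$$h_k\le h_{k-1}\ \ (\text{if }k\ge1),\qquad h_k\mu_k\le\delta,\qquad u_k-u(x_k+h_k)\le\delta,$$
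and set $x_{k+1}=x_k+h_k$. By (11) and the bounds on $\mu$, we have $\delta^2/2\le h_k\le1$. The construction thus stops at a grid point $T$ with $u(T)<2\delta$.

Let $s_k=\Delta_{h_k}(x_k)/h_k$. For $j<k$, the step $h_j$ is a multiple of $h_k$, so (9) and (10) give
$$s_k\le s_j+4\varepsilon/h_k.\tag{12}$$

Call $k$ *regular* if $k\ge1$ and $h_k=h_{k-1}$. At most $C\log(1/\delta)$ indices are not regular. We claim that every regular $k$ satisfies
$$u_k-u_{k+1}+h_k\mu_k\ge\delta/4.\tag{13}$$
Let $h=h_k$, and let $j<k$ be the first index with $h_j=h$. At $x_j$ the step $2h$ violates one of the last two requirements. If $2h\mu_j>\delta$, then (13) follows from $\mu_k\ge\mu_j$. Otherwise $u(x')-u(x'+h)>\delta/2$ for $x'=x_j$ or $x'=x_{j+1}$. In that case (9) and concavity give
$$u_k-u_{k+1}\ge\frac\delta2-h\big[\tilde J(u(x'))-\tilde J(u_k)\big]-4\varepsilon\ge\frac\delta4-h\mu_k.$$

*Step 3: the condition on the diagonal.* Let $h$ be the power of $2$ in $(\delta/8,\delta/4]$. Since $\mu\le4$ on $[1/2,1]$, (11) shows that $h\le h_0$. From (9) and (10),
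$$s_0\le\Delta_h(0)/h+4\varepsilon/h+4\delta\le\Delta_h(0)/h+C\gamma.$$
Use superscripts to distinguish the two margins. Since $\bar F_1(h)+\bar F_2(h)-1\le\bar H(h)\le e^{-h}$, we obtain
$$s_0^{(1)}+s_0^{(2)}\le2\tilde J(1)-1+C\gamma\le\tilde J(1)+C\gamma.$$

Suppose, by symmetry, that $s_0^{(2)}\le s_0^{(1)}$. Then
$$1/3\le\tilde J(1)-s_0^{(2)}\le\delta/h_0^{(2)},$$
so all steps for the second margin are at most $3\delta$. Put
$$\theta^{(1)}=s_0^{(1)},\qquad\theta^{(2)}=\min\big(s_0^{(2)},\ \tilde J(1)-s_0^{(1)}\big).$$
For each margin define
$$g=\max\big(0,\min(\theta,s_0,\dots,s_k)\big)\ \text{ on }[x_k,x_{k+1}),\qquad g=0\ \text{ on }[T,\infty).$$
We have $s_0<\tilde J(1)$ because $u$ is strictly decreasing. Hence the two functions $g$ satisfy the assumptions of Lemma 4.1. By (12), for both margins and an absolute constant $C_1$,
$$h_k(s_k-g)\le4\varepsilon+h_k(s_0-\theta)\le C_1\delta\gamma\qquad\text{on }[x_k,x_{k+1}).\tag{14}$$

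*Step 4: comparison of the margins.* Let $v$ be the function associated with $g$ in Lemma 4.1. Let $\hat u$ interpolate $u$ linearly on the grid, so that $|\hat u-u|\le\delta$ on $[0,T]$. The difference $E=\hat u-v$ vanishes at $0$ and satisfies
$$E'=s_k-g+\tilde J(v)-\tilde J(u_k)\qquad\text{on }(x_k,x_{k+1}).\tag{15}$$

Where $E>0$ we have $v<\hat u\le u_k$. There (14) and concavity give $E'\le C_1\delta\gamma/h_k-\mu_kE$. On a regular step, (13) says that $\delta/h_k\le4(|\hat u'|+\mu_k)$. Consequently, on the set where $E>4C_1\gamma$, we have $E'\le4C_1\gamma|\hat u'|$ on regular steps, while each other step adds at most $C_1\delta\gamma$ to $E$. Hence
$$E\le8C_1\gamma+C\delta\gamma\log(1/\delta)\le C\gamma.$$
Since $u<2\delta$ beyond $T$, it follows that $u-v\le C\gamma$ everywhere.

For the opposite inequality, let $x_*\le T$ be the first zero of $g$. Before $x_*$ we have $g\le s_k$. If $E<-\delta$ there, then $v>u_k$, and (15) gives $E'\ge0$. So $E\ge-\delta$ and $v\le u+2\delta$ on $[0,x_*]$. For $y\ge0$, item 2 of Lemma 4.2 and (11) give
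$$v(x_*+y)=\tilde D_y(v(x_*))\le D_y(u(x_*))+2\delta+7\gamma\le u(x_*+y)+C\gamma.\qquad\square$$

## 5 A matching lower bound in the bivariate weak case

We now show that both the square root and the logarithm in Proposition 4.2 are needed. The construction places about $N$ small patches of negative mass far from one another. Removing them all changes the function by no more than twice the size of one patch. In an exact solution, on the other hand, each patch forces an extra drop in the density of $\min(X,Y)$, and these drops add up.

### 5.1 The approximate solutions

Let $N$ be a large integer, and in this section put $\delta=8^{-N}$ and $\gamma=N\delta$. For $1\le j\le N$ define
$$\beta_j=2^j\delta,\qquad(r_j,\ell_j)=\begin{cases}(1-2^{-j},\ \gamma),&j<N,\\(1,\ 2^{-N}),&j=N,\end{cases}\qquad P_j=\beta_j\ell_j.$$
Then $P_1<\dots<P_N=\delta$, and $P_j(1-r_j)\le\delta\gamma$ for all $j$.

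With $\beta=\beta_N/(1-\delta)$, let $\bar H$ have the non-increasing log-concave density
$$f(s)=c\exp\big(-\beta(s-1)_+-(s-2)_+\big),\qquad s\ge0.$$
Here $1/3\le c\le1$, and $f\ge1/4$ on $[0,2]$.

Define a continuous function $\psi$ with $\psi=0$ on $(-\infty,0]$ as follows. For $j=1,\dots,N$ in turn, let $\psi$ have slope $P_j$ until it reaches the height $r_j$, at a point $z_j$. Then let
$$\psi'(z)=P_je^{-\beta_j(z-z_j)}\qquad\text{on }I_j=[z_j,z_j+1/\beta_j).$$
After $I_N$, let the slope be $P_N$. On $I_j$ the function rises by less than $\ell_j$, so it does not reach $r_{j+1}$ there and the definition is consistent. Below, $\psi'$ is the right derivative.

Set
$$Q(z,y)=(1-\psi'(z))f(y+\psi(z)),\qquad Q^\flat(z,y)=\inf_{z'\le z}Q(z',y),$$
and
$$\bar F^*(x,y)=\bar H(y+\psi(x-y))=\int_y^\infty Q(x-s,s)\,ds,\qquad\bar F(x,y)=\int_y^\infty Q^\flat(x-s,s)\,ds.$$

**Lemma 5.1.** *For large $N$, we have $\bar F\in\mathcal A$, $\|\bar F-\bar F^*\|\le2\delta\gamma$ and $\varepsilon_W(\bar F)\le16\delta\gamma$.*

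*Proof.* As a function of $z$, $Q^\flat(z,y)$ is right-continuous and non-increasing, equals $f(y)$ for $z<0$, and tends to $0$. So there are $Y$ with density $f$ and $Z\ge0$ such that $\mathbb P(Z>z,\ Y\in dy)=Q^\flat(z,y)\,dy$. The function $\bar F$ is the survival function of $(Y+Z,Y)$.

The conditional atoms of $Z$ lie in a fixed finite set, and $\mathbb P(Z=0\mid Y)=P_1>0$. Hence $Y+Z$ is continuous with support $(0,\infty)$. The minimum of the pair is $Y$, so $\bar F\in\mathcal A$.

Suppose that $z$ lies outside the intervals $I_j$, or is one of the points $z_j$. Then $\psi'(z)\ge\psi'(z')$ for all $z'\le z$, and so $Q^\flat(z,y)=Q(z,y)$. For $z\in I_j$ the infimum may therefore be restricted to $[z_j,z]$, which gives $Q-Q^\flat\le P_j$. If moreover $y\ge1-r_j$, then on $I_j$
$$\partial_z\log Q\le\frac{\beta_j\psi'}{1-\psi'}-\beta\psi'\le0,$$
and again $Q^\flat=Q$. Thus
$$0\le Q(z,y)-Q^\flat(z,y)\le\sum_{j=1}^NP_j\,\mathbf 1\{z\in I_j,\ y<1-r_j\}.$$
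An interval of length $1/2$ meets at most two of the $I_j$. It follows that $0\le\bar F^*-\bar F\le2\delta\gamma$, and that $\bar F^*=\bar F$ when $y\ge1/2$.

The function $\bar F^*$ solves (2) with $d_t(\bar H(s))=\bar H(t+s)/\bar H(t)$. The hazard rate of $\bar H$ is at most $1+\beta$. So, by log-concavity, $d_t$ has Lipschitz constant at most $f(t)/(c\bar H(t))\le6$. Since $\bar H(1/2)\ge1/2$, we conclude that $\|\bar F_{t,t}-d_t\circ\bar F\|\le4\delta\gamma+12\delta\gamma$. $\square$

### 5.2 Distance from the exact solutions

**Lemma 5.2.** *There is an absolute constant $\kappa>0$ such that $\rho_W(\bar F)\ge\kappa\gamma$ for all large $N$.*

*Proof.* We first fix a small $\kappa$ and then take $N$ large. Suppose that $\bar G\in\mathcal W$ and $\|\bar G-\bar F\|<\kappa\gamma$. By Lemma 5.1, $\|\bar G-\bar F^*\|\le\eta$, where $\eta=2\kappa\gamma$.

Write $\bar G$ as in (4). Then $\|\bar K-\bar H\|\le\eta$ and $|\bar H\circ\chi-\bar H\circ\psi|\le2\eta$. Since $f\ge1/4$ on $[0,2]$,
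$$|\chi-\psi|\le8\eta\qquad\text{on the closure of every }I_j.\tag{16}$$

*Step 1: each $I_j$ forces a rate of decay.* No smoothness of $\chi$ is assumed, so we touch it with a test function, as in the theory of viscosity solutions (Crandall et al., 1992). Let $m_j$ be the midpoint of $I_j$, and put
$$\varphi(z)=\psi(z)+68\,\eta\beta_j^2(z-m_j)^2.$$
By (16), $\chi-\varphi$ is at least $-8\eta$ at $m_j$ and at most $-9\eta$ at the endpoints. Its maximum on the closure of $I_j$ is thus attained at an interior point $z$.

We have $\beta_j\ell_j/e\le\psi'(z)\le\delta$, $\psi''(z)=-\beta_j\psi'(z)$ and $\eta/\ell_j\le2\kappa$. For small $\kappa$ it follows that $p=\varphi'(z)\in(0,1)$ and
$$\lambda_j:=\frac{-\varphi''(z)}{p(1-p)}\ge\beta_j\big(1-C\eta/\ell_j\big).\tag{17}$$

For small $h>0$ we have $\chi(z\pm h)-\chi(z)\le\varphi(z\pm h)-\varphi(z)$. For every $y\ge0$, the square $(y+z,y+z+h]\times(y,y+h]$ has non-negative mass under $\bar G$. Writing $s=y+\chi(z)$, we obtain
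$$\bar K(s)+\bar K(s+h)\ge\bar K\big(s+\varphi(z+h)-\varphi(z)\big)+\bar K\big(s+h+\varphi(z-h)-\varphi(z)\big)$$
for all $s\ge\chi(z)$. This inequality is linear in $\bar K$ and its shifts do not depend on $s$, so it survives mollification. Dividing by $h^2$ and letting $h\downarrow0$ gives
$$p(1-p)\bar K''-\varphi''(z)\bar K'\ge0$$
in the sense of distributions on $(\chi(z),\infty)$. By (16), $\chi(z)<r_j+2\ell_j$. Therefore $\bar K$ has a density $\tilde f$ on this half-line, which we take right-continuous, and
$$e^{\lambda_js}\tilde f(s)\ \text{ is non-increasing on }[r_j+2\ell_j,\infty).\tag{18}$$

*Step 2: the forced drops add up.* By (17), $\lambda_j\ge\beta_j/2$ for all $j$. Since $4^N\eta\to0$, (17) also gives $\lambda_N\ge\beta-\delta$ for large $N$. Let $s\in[0.6,0.7]$. From (18) we learn that:

- $\tilde f$ is non-increasing on $[s,s+1]$, by the case $j=1$;
- for $2\le j<N$, it drops at least by the factor $e^{-\delta/8}$ on $[r_j+2\gamma,r_{j+1}]$, an interval of length at least $2^{-j-2}$;
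- it decays at rate at least $\beta-\delta$ on $[1+2^{1-N},s+1]$.

The intervals in the last two items are disjoint and lie in $[s,s+1]$. Hence, for large $N$,
$$\tilde f(s+1)\le\exp\Big(-\frac{(N-2)\delta}{8}-\beta s+4\delta\Big)\tilde f(s)\le e^{-\gamma/10}e^{-\beta s}\tilde f(s).\tag{19}$$

In contrast, $f(s+1)=e^{-\beta s}f(s)$. Let $M=\int_{1.6}^{1.7}f\ge1/40$. The integral of $\tilde f-f$ over any interval in $[0.6,\infty)$ is at most $2\eta$ in absolute value. By the second mean value theorem, the same bound holds with the weight $e^{-\beta s}$. Integrating (19) over $[0.6,0.7]$ gives
$$M-2\eta\le e^{-\gamma/10}(M+2\eta).$$
So $4\eta\ge\gamma/800$, which is false when $\kappa<1/6400$. $\square$

We can now state the main result.

**Proposition 5.1.** *There are absolute constants $c_0,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$c_0\sqrt{\varepsilon\log(1/\varepsilon)}\ \le\ \sup\big\{\rho_W(\bar F):\ \bar F\in\mathcal A,\ \varepsilon_W(\bar F)\le\varepsilon\big\}\ \le\ C\sqrt{\varepsilon\log(1/\varepsilon)}.$$

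*Proof.* The upper bound is Proposition 4.2. For the lower bound, let $N$ be the least positive integer with $16N\,64^{-N}\le\varepsilon$. Then $N$ has order $\log(1/\varepsilon)$ and $N64^{-N}$ has order $\varepsilon$. Lemmas 5.1 and 5.2 provide $\bar F\in\mathcal A$ with $\varepsilon_W(\bar F)\le\varepsilon$ and
$$\rho_W(\bar F)\ge\kappa N8^{-N}=\kappa\sqrt{N\cdot N64^{-N}}.\qquad\square$$

## 6 Conclusions

We have studied how far the characterizations of Mulinacci and Ricci (2025) extend to approximate solutions. Without further assumptions, an arbitrarily small defect is compatible with an error close to $1/4$ in some joint survival probability, whichever exact solution is used as a model.

When the first failure time has a non-increasing log-concave density, both equations are stable with absolute constants. The optimal order is $\varepsilon$ for the strong equation and $\sqrt{\varepsilon\log(1/\varepsilon)}$ for the weak one. By (8), the loss in the weak case is due entirely to the requirement that the solution be a survival function.

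Two questions remain open. For the weak equation without aging assumptions, we have shown only that the limiting worst-case distance is at least $1/4$. We also do not know whether Proposition 4.2 holds for all log-concave densities or, more generally, for all first failure times with increasing failure rate.
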